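\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\title{Near-Tight Bounds on the Order of Two-Stage\\ Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage multiple kernel learning chooses a kernel from the statistics of pairs, or other small tuples, of labeled points. We show that recovering a kernel with margin $\gamma$ requires tuples of size $\tilde\Theta(1/\gamma^2)$. With smaller tuples, no criterion improves on uniform kernel weights in the worst case, even when given infinite data.
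\end{abstract}

\section{Introduction}
Kumar \emph{et al} \cite{kumar} cast the first stage of multiple kernel learning as a classification problem on pairs of points, and Kar \cite{kar} proved generalization bounds for their method, TS-MKL. In this setting we are given positive semidefinite kernels $K_1,\ldots,K_p$ on a domain $\X$, with feature maps $\Phi_i$ and $K_i(x,x)\le1$. We must choose a combination $K_\mu=\sum_i\mu_iK_i$, which we normalize so that $\mu$ is a probability vector. The unit ball $\B_\mu$ of the reproducing kernel Hilbert space of $K_\mu$ consists of the functions
\begin{equation}\label{eq:ball}
f=\sum_{i=1}^p\sqrt{\mu_i}\,\ip{w_i}{\Phi_i(\cdot)},\qquad \sum_{i=1}^p\|w_i\|^2\le1.
\end{equation}
For a distribution $\D$ on $\X\times\{\pm1\}$, let
\[
H_\gamma(\mu;\D)=\min_{f\in\B_\mu}\ \E_{(x,y)\sim\D}\Big[1-\frac{yf(x)}{\gamma}\Big]_+.
\]
Following \cite{bb,kumar,kar}, we call $K_\mu$ \emph{$(\epsilon,\gamma)$-good} if $H_\gamma(\mu;\D)\le\epsilon$. (We allow predictors of norm less than one.) There is a baseline that uses no data. By \eqref{eq:ball}, if some combination is $(\epsilon,\gamma)$-good, then the uniform combination is $(\epsilon,\gamma/\sqrt p)$-good.

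The guarantees in \cite{kumar,kar} produce a good kernel, but they assume more than the existence of one: the value $K_\mu(x,x')$ must itself predict whether $y=y'$. Guarantees for alignment \cite{align,centered} likewise assume that the alignment is large. It is known that good kernels can violate such assumptions \cite{bb,kumar}. The closing question of \cite{kar} is whether the proofs, or the algorithms, can be changed so that the existence of a good kernel is enough.

We answer this question for all criteria at once. What matters is the \emph{order} of a criterion, the number of points that it examines together. Order $O(1/\gamma^2)$ is enough, by standard arguments. Our main result, Theorem~\ref{thm:main}, is that at order $\gamma^{-2}/\mathrm{polylog}(1/\gamma)$ nothing improves on the uniform baseline. We construct tasks in which different kernels are good, but in which the labeled Gram matrices of that many points have \emph{exactly} the same law.

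The closest earlier results that we know of concern the sample size needed to assess a model class. Kong and Valiant \cite{kv} give upper and lower bounds for estimating the risk of the best linear predictor. Blais \emph{et al} \cite{bfh} show that testing halfspaces in dimension $d$ takes $\Omega(d/\log d)$ samples, and Chen \emph{et al} \cite{chen} improve this to $\Omega(d)$. These lower bounds show that two laws are close. Closeness does not limit a criterion that averages over arbitrarily many tuples, because any nonzero difference is eventually detected. Exact laws are the subject of Gromov's reconstruction theorem \cite{gromov}, by which the laws of the distance matrices of all orders determine a metric measure space; see \cite{mn} for what pairs alone determine. Our result identifies the order at which such laws begin to determine the goodness of a kernel.

\section{Learning a \emph{Good} Kernel from Tuples}\label{sec:tuples}
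The \emph{record} of a tuple $(x_1,y_1),\ldots,(x_k,y_k)$ consists of its labels and its $p$ Gram matrices $(K_i(x_a,x_b))_{a,b\le k}$. The \emph{order-$k$ law} of $\D$ is the distribution of the record of $k$ independent draws from $\D$. A \emph{first stage of order $k$} is any rule, possibly randomized, that receives the order-$k$ law and outputs a vector $\mu$. It may know the kernels and $\gamma$, and its running time is unrestricted.

The population versions of TS-MKL, with any loss and any regularizer, have order $2$. So does alignment. Centered alignment and triplet losses have order $3$. Any expected loss on the records of minibatches of size $k$ has order $k$, and so does any algorithm that reads a stream of independent records of that size.

We first describe a criterion that works under the promise of kernel goodness. For a $k$-tuple $S$ with empirical distribution $\hat\D_S$, the minimax theorem gives
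\[
H_\gamma(\mu;\hat\D_S)=\max_{\alpha\in[0,1]^k}\Big\{\frac1k\sum_a\alpha_a-\frac1{\gamma k}\Big(\sum_{a,b}\alpha_a\alpha_by_ay_bK_\mu(x_a,x_b)\Big)^{1/2}\Big\}.
\]
This is a form of the objective of Lanckriet \emph{et al} \cite{lanckriet}. It is convex in $\mu$ and depends only on the record of $S$. Define the risk functional $\RR_k(\mu;\D)=\E_{S\sim\D^k}H_\gamma(\mu;\hat\D_S)$.

\begin{thm}\label{thm:upper}
Suppose that some combination is $(\epsilon,\gamma)$-good. Then every minimizer of $\RR_k(\cdot\,;\D)$ gives a kernel that is $\big(\epsilon+\frac2{\gamma\sqrt k},\gamma\big)$-good. If $\hat\D$ is the empirical distribution of $n$ draws from $\D$, then with probability at least $1-\delta$, every minimizer $\hat\mu$ of $\RR_k(\cdot\,;\hat\D)$ satisfies
\[
H_\gamma(\hat\mu;\D)\le\epsilon+\frac2{\gamma\sqrt k}+\frac{14}{\gamma}\sqrt{\frac{\ln(2p/\delta)}n}.
\]
\end{thm}
\begin{proof}
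By symmetrization and contraction (see \cite{bm}), the expected one-sided uniform deviation of a $(1/\gamma)$-Lipschitz loss over a function class is at most $2/\gamma$ times the Rademacher average of the class. For $\B_\mu$ and $k$ points this average is at most $1/\sqrt k$. Hence, for every distribution,
\begin{equation}\label{eq:sandwich}
H_\gamma(\mu;\D)-\frac2{\gamma\sqrt k}\le\RR_k(\mu;\D)\le H_\gamma(\mu;\D),
\end{equation}
where the right inequality follows by using the optimal predictor for $\D$ on every tuple. This proves the first claim.

As in \cite{cmr}, the Rademacher average of $\bigcup_\mu\B_\mu$ on $n$ points is $\frac1n\E\max_i\|\sum_a\varepsilon_a\Phi_i(x_a)\|$. Each norm has mean at most $\sqrt n$ and changes by at most $2$ when one sign changes, so the average is at most $(1+\sqrt{2\ln p})/\sqrt n$. McDiarmid's inequality then gives, with probability at least $1-\delta$,
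\[
\sup_\mu|H_\gamma(\mu;\D)-H_\gamma(\mu;\hat\D)|\le\frac{2+2\sqrt{2\ln p}+\sqrt{2\ln(2/\delta)}}{\gamma\sqrt n}\le\frac7\gamma\sqrt{\frac{\ln(2p/\delta)}n}.
\]
Applying \eqref{eq:sandwich} to $\hat\D$ finishes the proof.
\end{proof}

\section{Lower Bounds for a Learned Kernel Combination}
We now show that the order used in Theorem~\ref{thm:upper} is necessary up to logarithmic factors.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, let $\gamma>0$ be small enough in terms of $\eta$, and let $2\le p\le\gamma^{-1/2}$. Then there are kernels $K_1,\ldots,K_p$ on a finite domain, bounded by $1$, and distributions $\D_1,\ldots,\D_p$ such that:
\begin{enumerate}
\item[(a)] The distributions $\D_1,\ldots,\D_p$ have the same order-$k$ law for every $k\le\gamma^{-2}/\ln^C(1/\gamma)$.
\item[(b)] Under $\D_s$, the kernel $K_s$ is $(0,\gamma)$-good.
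\item[(c)] For all $s$, all $\mu$ and all $\gamma'>0$,
\[
H_{\gamma'}(\mu;\D_s)\ge1-\eta-\frac{\gamma\sqrt{\mu_s}}{\gamma'}.
\]
\item[(d)] Under $\D_s$, every $f\in\B_\mu$ with $\E[1-yf(x)/\gamma']_+\le1$ satisfies $yf(x)\le\eta\gamma'+2\gamma\sqrt{\mu_s}$ with probability at least $(1-\eta)/2$.
\end{enumerate}
\end{thm}

Part (c) is sharp up to $\eta$ for every $\mu$, since (b) and \eqref{eq:ball} give $H_{\gamma'}(\mu;\D_s)\le[1-\gamma\sqrt{\mu_s}/\gamma']_+$. Part (d) applies in particular to the predictor returned by a second stage that minimizes the hinge risk.

\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, for every first stage of order at most $\gamma^{-2}/\ln^C(1/\gamma)$ there is an $s$ such that its output $\mu$ on $\D_s$ satisfies
\[
\E\,H_{\gamma'}(\mu;\D_s)\ge1-\eta-\frac{\gamma}{\gamma'\sqrt p}\qquad\text{for all }\gamma'>0.
\]
Uniform weights achieve $H_{\gamma'}\le[1-\gamma/(\gamma'\sqrt p)]_+$ on every task in which some combination is $(0,\gamma)$-good.
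\end{cor}
\begin{proof}
By (a), the distribution of $\mu$ does not depend on $s$. Choose $s$ with $\E\mu_s\le1/p$. Then $\E\sqrt{\mu_s}\le1/\sqrt p$, and (c) applies. The last claim follows from \eqref{eq:ball}.
\end{proof}

In particular, fix any $\epsilon\in(0,1)$ and $L\ge1$. The least order at which a first stage can turn the promise of a $(0,\gamma)$-good kernel into an $(\epsilon,\gamma/L)$-good kernel, for every $p$, is $\tilde\Theta(1/\gamma^2)$.

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item We build a secret sharing scheme in which nearly linearly many shares reveal nothing, and whose secret is recovered by a layered network of small gates.
\item We share the index $s$ of the good kernel, and write the network as a system of linear inequalities, one for each data point. The symmetries of the scheme become isometries of the feature space, which proves (a).
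\item We show that the system has a short solution when the kernel $K_s$ is available, and that without $K_s$ its inequalities add up to a contradiction. This proves (b), (c) and (d).
\end{enumerate}
Several ingredients are borrowed. The gates are Shamir's scheme \cite{shamir} in the packed form of \cite{fy}, and shrinking layers joined by expanders appear in Spielman's codes \cite{spielman}. Secret sharing with restricted reconstruction is studied in \cite{bivw,anp}. Our inequalities resemble the dual of linear programming decoding \cite{fwk}, and the symmetry argument follows the idea of Cai, F\"urer and Immerman \cite{cfi}. The difficulty specific to our problem is that the decoder must be a single linear predictor whose squared norm is almost as small as the privacy threshold.

\subsection{Step 1}
For $j\ge1$, let $r_j$ be the largest power of two not exceeding $\max\{16,j/40\}$. Then $j/80<r_j\le r_{j+1}\le2r_j$. Let $\F_j$ denote the field with $r_j^2$ elements, and put $A_j=r_j^{16r_j}$. This growth rate is chosen so that both of the following hold:
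\begin{equation}\label{eq:growth}
\sum_{j\ge0}\frac{r_{j+1}^2A_{j+1}^2}{r_1\cdots r_j}<\infty,\qquad\qquad
\prod_{j=1}^J\Big(1-\frac8{r_j}\Big)^{-1}\le(\mathrm{e}J)^{1280}.
\end{equation}
For the first, the numerator is at most $\exp((0.8+o(1))j\ln j)$ and the denominator is at least $j!/80^j$. For the second, use $(1-x)^{-1}\le \mathrm{e}^{2x}$ on $[0,1/2]$ and $16/r_j\le1280/j$.

\paragraph{The network.}
Fix a depth $J$. Put $N_J=r_J^2$ and $N_{j-1}=r_jN_j$. For $1\le j\le J$, layer $j$ has $n_j=N_j/r_j$ gates, each with $r_j^2$ inputs and $r_j$ outputs. The layer thus has $N_{j-1}$ inputs and $N_j$ outputs. Let $W_0$ be the set of inputs of layer $1$, and let $W_j$ be the set of outputs of layer $j$. We call the elements of these sets \emph{wires}. A \emph{wiring} identifies $W_{j-1}$ bijectively with the inputs of layer $j$, for $2\le j\le J$. A wire in $W_j$ carries a symbol from $\F_{j+1}$. The symbols on $W_0$ are the shares, and those on $W_J$ form the secret.

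A \emph{state} of a gate in layer $j$ is a polynomial $\phi$ over $\F_j$ of degree less than $8r_j$, so there are $A_j$ states. A state assigns a symbol $\phi[\nu]$ to each wire $\nu$ of the gate. The inputs are indexed by $\F_j$ and receive the corresponding values of $\phi$. The outputs receive the image of the top $2r_j$ coefficients of $\phi$ under a fixed additive surjection $\F_j^{2r_j}\to\F_{j+1}^{r_j}$. Such a map exists because both fields have characteristic two and $|\F_{j+1}|\le|\F_j|^2$. Each symbol $\phi[\nu]$ is additive in $\phi$, and the gates have two properties:
\begin{enumerate}
\item[(G1)] Two distinct states differ on at least a $1-8/r_j$ fraction of the inputs.
\item[(G2)] For any output symbols and any set of at most $6r_j$ inputs, some state has those output symbols and vanishes on those inputs.
\end{enumerate}
The first follows by counting roots. For the second, choose the top coefficients first and then interpolate with the remaining $6r_j$.

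A \emph{configuration} $c$ is a choice of a state for every gate, such that gates sharing a wire $\nu$ give it the same symbol. We write $c[\nu]$ for the symbol on $\nu$. Configurations form a group under addition.

\begin{lem}\label{lem:privacy}
Let $k_0=n_1/(11r_J^4)$. There is a wiring with the following property. For every $T\subseteq W_0$ with $|T|\le k_0$ and every string $\omega\in\F_{J+1}^{W_J}$, some configuration vanishes on $T$ and equals $\omega$ on $W_J$.
\end{lem}
\begin{proof}
Put $\theta_0=1/(11r_J^4)$. For each $2\le j\le J$, we first find a bijection with this expansion property: if a set $U$ contains a fraction $\theta\le\theta_0$ of the gates in layer $j-1$, then at most a fraction $\theta$ of the gates in layer $j$ receive $6r_j$ or more inputs from $U$.

Choose the bijection uniformly at random and write $r=r_j$. Fix a size $a\ge1$ with $\theta=a/n_{j-1}\le\theta_0$, and let $b=\lfloor\theta n_j\rfloor+1$. Since $n_{j-1}/n_j=r^2/r_{j-1}\le2r$, we have $a\le2rb$. If the property fails at size $a$, there are a set $U$ of $a$ gates, a set of $b$ gates in layer $j$, and $6r$ inputs of each of the latter, all of which come from $U$. Any $6rb$ specified inputs come from a specified $U$ with probability at most $\theta^{6rb}$. The probability of failure is therefore at most
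\[
\binom{n_{j-1}}a\binom{n_j}b(r^2\theta)^{6rb}
\le\Big(\frac{\mathrm e}\theta\Big)^{a+b}(r^2\theta)^{6rb}
\le(\mathrm{e}r^4\theta)^{3rb}\le4^{-a}.
\]
The sum over $a\ge1$ is less than one, so the required bijection exists.

Now fix $T$. Call the wires in $T$ \emph{exposed}. Moving up the layers, call a gate in layer $j$ exposed if at least $6r_j$ of its inputs are exposed, and in that case call all its outputs exposed. Layer $1$ has at most $|T|\le\theta_0n_1$ exposed gates. By expansion, the exposed fraction is at most $\theta_0$ in every layer. Since $\theta_0n_J=\theta_0r_J<1$, no gate in layer $J$ is exposed.

We build the configuration from the top down, starting with $\omega$ on $W_J$ and keeping every exposed wire at zero. Suppose that the symbols on $W_j$ have been chosen. An exposed gate in layer $j$ has zero outputs, and we give it the zero state. Any other gate has fewer than $6r_j$ exposed inputs, so (G2) provides a state with the required outputs that vanishes on those inputs. This determines the symbols on $W_{j-1}$. At the end, the symbols on $T$ are zero.
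\end{proof}

\subsection{Step 2}
\paragraph{Parameters.}
From now on $\eta$ is fixed and $\gamma$ is sufficiently small. Put $\Lambda=\ln(1/\gamma)$. The number of shares $N_0=r_J^2\,r_1\cdots r_J$ increases with the depth, by a factor of at most $8r_J$ at each step. Let $J$ be the largest depth for which $N_0\le\gamma^{-2}\Lambda^{-2600}$. For large $J$ we have $r_J\le J$ and $16^J\le N_0\le J^{J+2}$. Also $n_1=N_0/256$. It follows that
\begin{equation}\label{eq:params}
\Lambda/\ln\Lambda\le J\le\Lambda,\qquad k_0\ge\gamma^{-2}\Lambda^{-2606}.
\end{equation}
We take $C=2606$ and use the wiring of Lemma~\ref{lem:privacy}. Since $N_J\ge(J/80)^2\ge\log_2p$, we can fix distinct strings $\omega_1,\ldots,\omega_p$ on $W_J$. For each $s$, fix a configuration $c_s$ that equals $\omega_s$ on $W_J$. Finally, put
\[
B=\lceil2/\eta\rceil,\qquad \pi=(1-\eta)\frac{2B+1}{2B-1},\qquad \lambda=\frac{1-\pi}{J+2},\qquad\beta=\eta\lambda,
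\]
and note that $\eta/2\le1-\pi\le\eta$.

\paragraph{Linear forms.}
We use a real variable $e_{\nu,z}$ for every wire $\nu$ and every symbol $z$ that it can carry. One may think of it as the cost of claiming that $\nu$ carries $z$. We also use variables $g_1,\ldots,g_p$ and $t$. For each kernel index $i\in[p]$ we define the following homogeneous linear forms. Only the last family depends on $i$.
\begin{itemize}
\item \emph{Level $0$.} For each $\nu\in W_0$ and $z\in\F_1$, the form with index $(\nu,z)$ is $-e_{\nu,z}$.
\item \emph{Level $j$, for $1\le j\le J$.} For each $\nu\in W_j$ and each state $\phi$ of the gate with output $\nu$, the form with index $(\nu,\phi)$ is
\[
A_j\Big(\avg_{\nu'}e_{\nu',\phi[\nu']}-e_{\nu,\phi[\nu]}\Big),
\]
where the average is over the inputs $\nu'$ of that gate.
\item \emph{Level $J+1$.} For each $\sigma\in[p]$, the form with index $\sigma$ is
\[
p\Big(\avg_{\nu\in W_J}e_{\nu,\omega_\sigma[\nu]}-g_\sigma\Big).
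\]
\item \emph{Bulk.} For each $\xi\in\{-B,\ldots,B\}^p$, the form with index $\xi$ is
\[
L_\xi(u)=\bar u+\sum_{\sigma}\xi_\sigma(u_\sigma-\bar u),\qquad\text{where }u_\sigma=\beta g_\sigma+t\,\one[\sigma=i],\quad\bar u=\avg_\sigma u_\sigma.
\]
\end{itemize}

\paragraph{Kernels.}
Put $S_j=2A_{j+1}$ for $0\le j<J$, and $S_J=2\max\{A_{J+1},p\}$. Identify an assignment of the variables with the Euclidean vector $w$ whose coordinates are
\begin{equation}\label{eq:coords}
S_je_{\nu,z}\ \ (\nu\in W_j),\qquad 2p\,g_\sigma,\qquad \frac{1-\eta}\gamma\,t.
\end{equation}
The form with index $q$ for kernel $i$ then equals $\ip w{v_i(q)}$ for a unique vector $v_i(q)$. On levels $0,\ldots,J+1$, these vectors have $\ell_1$ norm at most one, by the choice of scales. In $L_\xi$, each $u_\sigma$ has a coefficient of absolute value at most $2B+1$. Since $\beta\le\eta^2/(J+2)$, a bulk vector has $\ell_1$ norm at most $(2B+1)(\beta/2+2\gamma)\le1$. Thus $\|v_i(q)\|\le1$ in all cases.

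The domain $\X$ consists of the pairs $(q,y)$, where $q$ is an index and $y=\pm1$. Define $K_i$ by the feature map $\Phi_i(q,y)=y\,v_i(q)$.

\paragraph{Distributions.}
A draw from $\D_s$ is a point $x=(q,y)$ with label $y$, where $y$ is uniform and independent of $q$. With probability $\pi$, the index $q$ is a uniform bulk index. Each of the $J+2$ levels is chosen with probability $\lambda$. On levels $1,\ldots,J+1$, the index is uniform. On level $0$, it is $(\nu,c_s[\nu])$ for a uniform $\nu\in W_0$. This is the only place where the distribution depends on $s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $d$ be a configuration that vanishes on $W_J$. Moving the coordinate of $e_{\nu,z}$ to that of $e_{\nu,z+d[\nu]}$, for all $\nu$ and $z$, defines an orthogonal map $U_d$. Define a permutation $\tau_d$ of the indices as follows. On level $0$, it sends $(\nu,z)$ to $(\nu,z+d[\nu])$. On levels $1,\ldots,J$, it sends $(\nu,\phi)$ to $(\nu,\phi+\psi)$, where $\psi$ is the state that $d$ gives to the gate with output $\nu$. It fixes all other indices. Then
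\[
v_i(\tau_dq)=U_d\,v_i(q)\qquad\text{for all }i\text{ and }q.
\]
On levels $1,\ldots,J$ this uses the additivity of symbols, and on level $J+1$ it uses $d=0$ on $W_J$. So applying $\tau_d$ to every point of a tuple leaves its record unchanged.

Fix $s,s'$ and $k\le k_0$, and consider $k$ independent draws. Condition on their labels, on the level (or bulk) to which each belongs, and on the wire of each draw from level $0$. This information has the same law under $\D_s$ and $\D_{s'}$. Let $T\subseteq W_0$ be the set of those wires. By Lemma~\ref{lem:privacy}, some configuration $d_0$ vanishes on $T$ and equals $\omega_{s'}-\omega_s$ on $W_J$. Put $d=c_{s'}-c_s-d_0$. Then $d$ vanishes on $W_J$, and $c_s+d=c_{s'}$ on $T$.

Hence $\tau_d$ turns the level $0$ draws of $\D_s$ into those of $\D_{s'}$. The other draws are independent and uniform within their families, and $\tau_d$ preserves this. The record therefore has the same conditional law under both distributions. By \eqref{eq:params}, this proves (a).
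\end{proof}

\subsection{Step 3}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
It suffices to find $w$ with $\|w\|\le1/\gamma$ and $\ip w{v_s(q)}\ge1$ on the support of $\D_s$. Define
\[
\Delta_{J+1}=\frac1\beta+J+2,\qquad\Delta_J=N_J\Delta_{J+1},\qquad\Delta_{j-1}=\frac{\Delta_j}{1-8/r_j}\quad(1\le j\le J),
\]
and assign the variables as follows:
\begin{align*}
e_{\nu,z}&=\Delta_j\,\one[z\ne c_s[\nu]]-(j+1)\qquad(\nu\in W_j),\\
g_\sigma&=\Delta_{J+1}\,\one[\sigma\ne s]-(J+2),\\
t&=1+\beta(J+2).
\end{align*}
The level $0$ forms in the support equal $1$. Consider an index $(\nu,\phi)$ on level $j$, where $1\le j\le J$. If $\phi[\nu]=c_s[\nu]$, then the average over the inputs is at least $-j$, while $e_{\nu,\phi[\nu]}=-j-1$. Otherwise $\phi$ is not the state that $c_s$ gives to this gate. By (G1), the average is then at least $(1-8/r_j)\Delta_{j-1}-j=\Delta_j-j$, while $e_{\nu,\phi[\nu]}=\Delta_j-j-1$. In both cases the form is at least $A_j\ge1$. Level $J+1$ is handled in the same way, since for $\sigma\ne s$ the strings $\omega_\sigma$ and $\omega_s$ differ on at least a $1/N_J$ fraction of $W_J$. In the bulk forms of kernel $s$, every $u_\sigma$ equals $1$, so $L_\xi(u)=1$.

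It remains to bound the norm. Since $t\le1+\eta$, the last coordinate in \eqref{eq:coords} is at most $(1-\eta^2)/\gamma$. Every other variable has absolute value at most $\Delta_0$. By \eqref{eq:growth} and \eqref{eq:params},
\[
\Delta_0\le\frac{3(J+2)}{\eta^2}\,J^2(\mathrm eJ)^{1280}=O(\eta^{-2}\Lambda^{1283}).
\]
The wires in $W_j$ have $N_jr_{j+1}^2$ variables, and $N_j=N_0/(r_1\cdots r_j)$. By the first part of \eqref{eq:growth}, the squares of these other coordinates add up to at most
\[
\Delta_0^2\Big(\sum_{j=0}^JN_jr_{j+1}^2S_j^2+4p^3\Big)=\Delta_0^2\cdot O\big(N_0+\Lambda^4p^2+p^3\big)=o(\gamma^{-2}).
\]
The last step uses $N_0\le\gamma^{-2}\Lambda^{-2600}$ and $p\le\gamma^{-1/2}$. Hence $\|w\|\le1/\gamma$ for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
Let $f\in\B_\mu$, and write $f/\gamma'=\sum_i\sqrt{\mu_i}\ip{w_i}{\Phi_i(\cdot)}$ with $\sum_i\|w_i\|^2\le1/\gamma'^2$. Let $e$ and $g$ be the variables encoded by the vector $\sum_i\sqrt{\mu_i}w_i$. Let $t_i$ be the value of $t$ encoded by $\sqrt{\mu_i}w_i$. On the levels, the score $yf(x)/\gamma'$ is the corresponding form evaluated at $e$ and $g$. On the bulk it is $L_\xi(u)$, where now
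\[
u_\sigma=\beta g_\sigma+t_\sigma,\qquad |t_s|\le\frac{\gamma\sqrt{\mu_s}}{(1-\eta)\gamma'}.
\]

We first bound the hinge loss on the levels. We keep only the indices that agree with $c_s$, and use $[1-a]_+\ge-a$. Put $\bar e_j=\avg_{\nu\in W_j}e_{\nu,c_s[\nu]}$.
\begin{itemize}
\item Level $0$ contributes at least $\lambda\bar e_0$.
\item On level $j\in[J]$, keep the $N_j$ indices $(\nu,\phi)$ in which $\phi$ is the state given by $c_s$. Each has probability $\lambda/(N_jA_j)$. All gates in the layer have equally many outputs, and their inputs partition $W_{j-1}$ into equal parts. So this level contributes at least $\lambda(\bar e_j-\bar e_{j-1})$.
\item On level $J+1$, the index $s$ contributes at least $\lambda(g_s-\bar e_J)$.
\end{itemize}
These bounds telescope. As the loss is also nonnegative, the levels together contribute at least $\lambda[g_s]_+$.

Next, let $\mathcal E$ be the event that the draw is in the bulk and $\xi_s\ge2-B$. Its probability is $\pi(2B-1)/(2B+1)=1-\eta$. Given $\mathcal E$, the vector $\xi'$ obtained from $\xi$ by subtracting one from coordinate $s$ has the same law as $-\xi'$. Moreover,
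\[
L_\xi(u)=u_s+\sum_\sigma\xi'_\sigma(u_\sigma-\bar u).
\]
So given $\mathcal E$, the score is distributed symmetrically about $u_s$. Since $\beta\le\lambda$,
\[
\E\Big[1-\frac{yf(x)}{\gamma'}\Big]_+\ge\lambda[g_s]_++(1-\eta)(1-\beta g_s-t_s)\ge(1-\eta)(1-t_s)\ge1-\eta-\frac{\gamma\sqrt{\mu_s}}{\gamma'}.
\]
This proves (c). If the left side is at most one, then $\lambda g_s\le1$, and so $u_s\le\eta+2\gamma\sqrt{\mu_s}/\gamma'$. Given $\mathcal E$, the score is at most $u_s$ with probability at least $1/2$. This proves (d).
\end{proof}

\section{Lower Bounds for Pairs and for Margin Errors}
Theorem~\ref{thm:main} needs a small margin, restricts $p$, and measures goodness by the hinge loss. We give two separate constructions that remove these restrictions at lower orders. The first shows that at order $2$, the setting of \cite{kumar,kar}, a loss of order $\sqrt p$ is unavoidable for every $p$, even when the margin is an absolute constant.

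\begin{thm}\label{thm:pairs}
For every $p$ there are kernels $K_1,\ldots,K_p$ bounded by $1$, and distributions $\D_1,\ldots,\D_p$ with the same order-$2$ law, such that $K_s$ is $(0,1/\sqrt{15})$-good under $\D_s$ and, for all $\mu$ and $\gamma'>0$,
\[
H_{\gamma'}(\mu;\D_s)\ge\frac23\Big(1-\frac{\sqrt{\mu_s/3}}{\gamma'}\Big).
\]
Moreover, every $f\in\B_\mu$ satisfies $yf(x)\le\sqrt{\mu_s/3}$ with probability at least $1/3$ under $\D_s$.
\end{thm}
\begin{proof}
Draw, independently, uniform signs $y,c_1,\ldots,c_p$, a uniform $\zeta\in[0,1]$, and a bit $b$ that equals $1$ with probability $1/3$. Put $t=1-2b$. Under $\D_s$, let
\[
v_s=(t,\,b,\,c_sb)/\sqrt3,\qquad v_i=(c_i,\,b,\,b)/\sqrt3\quad(i\ne s).
\]
The point is $x=(y,\zeta,b,v_1,\ldots,v_p)$, with label $y$. Define
\[
K_i(x,x')=yy'\Big(\ip{v_i}{v_i'}+\tfrac23\,\one[b=b'=0,\ \zeta=\zeta']\Big),
\]
so that $K_i(x,x)=1$. For two independent draws, the indicator vanishes almost surely. For $i\ne s$ we have $3\ip{v_i}{v_i'}=2bb'+c_ic_i'$. The value $3\ip{v_s}{v_s'}$ equals $2+c_sc_s'$ if $bb'=1$, and equals $tt'$ if $bb'=0$. Given $bb'=0$, the sign $tt'$ is positive with probability $(4/9)/(8/9)=1/2$. So for every $s$, the $p$ numbers $3\ip{v_i}{v_i'}-2bb'$ are independent uniform signs given $bb'$. Hence the order-$2$ laws agree.

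The unit vector $(1,2,0)/\sqrt5$ has inner product $1/\sqrt{15}$ with every value of $v_s$, so $K_s$ is good. Now let $f\in\B_\mu$. The part of $f$ that comes from the indicator kernel vanishes outside countably many values of $\zeta$. Given $b=0$, therefore, $yf(x)$ is almost surely a linear combination of the signs $c_i$, $i\ne s$, plus a constant that is at most $\sqrt{\mu_s/3}$. Both bounds follow, since $b=0$ has probability $2/3$.
\end{proof}

The second construction shows that no fixed order suffices even if we only count margin errors. It matches moments, as in the lower bounds for support size estimation \cite{rrss,wy} that are used in \cite{bfh}. Here the moments must match exactly for two fixed distributions with few atoms.

\begin{lem}\label{lem:moments}
Let $k\ge2$, $0<h\le1$, $M=2k^2/h$ and $N=\lceil2M^2\rceil$. There are $a_1,\ldots,a_k,b_1,\ldots,b_k\in(0,h)$ such that $\sum_jb_j=\sum_ja_j$, and $\sum_jb_j^m=\sum_ja_j^m+N^{1-m}$ for $2\le m\le k$.
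\end{lem}
\begin{proof}
Let $P(x)=T_k(2x/h-1)$, where $T_k$ is the Chebyshev polynomial, and let the $a_j$ be its roots. Define the power series
\[
G(z)=\exp\Big(-\sum_{m\ge2}\frac{N^{1-m}z^m}m\Big)=1+\sum_{m\ge2}G_mz^m,
\]
and let $\tilde P(x)$ be the polynomial part of $P(x)G(1/x)$.

Markov's inequality states that $\|R'\|_\infty\le M\|R\|_\infty$ on $[0,h]$ for every polynomial $R$ of degree at most $k$. Fix $x\in[0,h]$. The polynomial $R_x(z)=(P(z)-P(x))/(z-x)$ is bounded by $M$ on $[0,h]$. By repeated use of Markov's inequality, its coefficient of $z^{m-1}$ is at most $M^m$ in absolute value. That coefficient is the value at $x$ of the polynomial part of $P(x)x^{-m}$. Hence
\[
|\tilde P(x)-P(x)|\le\sum_{m\ge2}|G_m|M^m\le\exp\Big(\sum_{m\ge2}\frac{N^{1-m}M^m}m\Big)-1\le \mathrm e^{M^2/N}-1<1.
\]
Since $P$ alternates between $1$ and $-1$ at $k+1$ points of $[0,h]$, the polynomial $\tilde P$ has $k$ roots $b_j$ in $(0,h)$. By the definition of $\tilde P$,
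\[
\prod_j(1-b_jz)\equiv G(z)\prod_j(1-a_jz)\pmod{z^{k+1}}.
\]
Taking formal logarithms and comparing coefficients gives the claim.
\end{proof}

\begin{thm}\label{thm:errors}
Let $k,p\ge2$ and $0<\eta<1$. There are a margin $\gamma\ge\eta/(3pk^3)$, kernels $K_1,\ldots,K_p$ bounded by $1$, and distributions $\D_1,\ldots,\D_p$ with the same order-$k$ law, such that $K_s$ is $(0,\gamma)$-good under $\D_s$ and
\[
\Pr_{\D_s}\big[yf(x)\ge\gamma'\big]\le\eta+\frac{2\mu_s\gamma^2}{\gamma'^2}\qquad\text{for all }\mu,\ f\in\B_\mu\text{ and }\gamma'>0.
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:moments} with $h=\eta/(pk)$, and define two measures on $[0,1]$. The first has $k$ \emph{heavy} atoms of masses $a_j$, and $N$ \emph{light} atoms of mass $1/N$. The second is the sum of Lebesgue measure and $k$ heavy atoms of masses $b_j$. Their total masses are equal. Normalize them to probability measures $P_+$ and $P_-$.

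For $2\le m\le k$, the probability that $m$ independent draws all coincide is the same under $P_+$ and $P_-$. So for every partition of $[k]$, the probability that $k$ draws are constant on each block is also the same. By M\"obius inversion on partitions, the pattern of equalities among $k$ draws has the same law under both.

Under $\D_s$, let $x=(y,\zeta_1,\ldots,\zeta_p)$ have independent coordinates, with a uniform label $y$, with $\zeta_s\sim P_+$, and with $\zeta_i\sim P_-$ for $i\ne s$. Put $K_i(x,x')=yy'\one[\zeta_i=\zeta_i']$. The order-$k$ laws then agree. Equal weights on the atoms of $P_+$ show that $K_s$ is $(0,\gamma)$-good, where $\gamma=(N+k)^{-1/2}\ge2/(3M)=\eta/(3pk^3)$.

Every $f\in\B_\mu$ satisfies $yf(x)=\sum_i\sqrt{\mu_i}\,w_i(\zeta_i)$ for countably supported functions $w_i$ with $\sum_{i,\zeta}w_i(\zeta)^2\le1$. The probability that some $\zeta_i$ is heavy is at most $pkh=\eta$. Outside this event, $\zeta_s$ is light and $yf(x)=\sqrt{\mu_s}\,w_s(\zeta_s)$ almost surely. This value reaches $\gamma'$ on at most $\mu_s/\gamma'^2$ light atoms, each of probability at most $1/N\le2\gamma^2$.
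\end{proof}

\section{Discussion on the Nature of the Bounds}
Kar \cite{kar} traced the difficulty with kernel goodness to the absence of a weight function on the examples. Our results show that no change of loss or regularizer on pairs removes it. In the proof of Theorem~\ref{thm:main}(c), the bad kernels are exposed by a weighting that selects the examples agreeing with $c_s$, and the secret behind this weighting is invisible in tuples of nearly $1/\gamma^2$ points. The criterion of Theorem~\ref{thm:upper} succeeds because each of its tuples is large enough to compute its own weights $\alpha$. Such a tuple is also large enough to train the classifier. Methods that reweight a fixed sample adaptively, such as one-stage kernel learning \cite{lanckriet} and boosting of kernels \cite{cks}, do not have bounded order, which is how they avoid the lower bound.

Theorem~\ref{thm:main} also has a consequence for a single kernel. The kernel $K_1$ separates $\D_1$ with margin $\gamma$, while under $\D_2$ its hinge risk is at least $1-\eta$ at every margin. Yet every expected score computed from the labeled Gram matrices of batches of size at most $\gamma^{-2}/\ln^C(1/\gamma)$ is the same for the two tasks. In particular, any learner that uses only labels and values of $K_1$ has exactly the same expected learning curve on both tasks, as long as the training set and one test point fit in such a batch.

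The bounds leave some gaps. Theorem~\ref{thm:main} is asymptotic, its exponent $C$ is large, and we do not know whether any logarithmic factor is needed. It concerns linear combinations of the base kernels, and does not cover nonlinear functions of their values. It also uses the hinge loss in an essential way: the bad kernels there admit predictors with small classification error, although by part (d) no predictor of hinge risk at most one attains a good margin on most points. If the output is judged by margin errors alone, then for a fixed number of kernels Theorems~\ref{thm:errors} and~\ref{thm:upper} place the necessary order between $\gamma^{-1/3}$ and $\gamma^{-2}$. The correct exponent for that problem remains open.

\begin{thebibliography}{99}
\bibitem{anp} B. Applebaum, O. Nir and B. Pinkas. How to recover a secret with $O(n)$ additions. Cryptology ePrint Archive, 2023/838.
\bibitem{bb} M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In \emph{ICML}, 2006.
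\bibitem{bm} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem{bfh} E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. In \emph{STOC}, 2021.
\bibitem{bivw} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem{chen} X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
\bibitem{cmr} C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. In \emph{ICML}, 2010.
\bibitem{centered} C. Cortes, M. Mohri and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. \emph{JMLR}, 13, 2012.
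\bibitem{cks} K. Crammer, J. Keshet and Y. Singer. Kernel design using boosting. In \emph{NIPS}, 2002.
\bibitem{align} N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola. On kernel-target alignment. In \emph{NIPS}, 2001.
\bibitem{fwk} J. Feldman, M. J. Wainwright and D. R. Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{fy} M. Franklin and M. Yung. Communication complexity of secure computation. In \emph{STOC}, 1992.
\bibitem{gromov} M. Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.
\bibitem{kar} P. Kar. Generalization guarantees for a binary classification framework for two-stage multiple kernel learning. arXiv:1302.0406, 2013.
\bibitem{kv} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem{kumar} A. Kumar, A. Niculescu-Mizil, K. Kavukcuoglu and H. Daum\'e III. A binary classification framework for two-stage multiple kernel learning. In \emph{ICML}, 2012.
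\bibitem{lanckriet} G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. I. Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 5, 2004.
\bibitem{mn} F. M\'emoli and T. Needham. Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646, 2018.
\bibitem{rrss} S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem{shamir} A. Shamir. How to share a secret. \emph{Comm. ACM}, 22, 1979.
\bibitem{spielman} D. A. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{wy} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.
\end{thebibliography}
\end{document}
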